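# CONTAINMENT OF THE INTEGER POINTS OF A ROBUST CONVEX SET IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact problem of deciding whether the integer points of a robust convex set lie in an open half-space. For linear inequalities with two-dimensional ellipsoidal uncertainty, we prove that this problem is PSPACE-hard. This holds even if the coefficients are bounded by an absolute constant and the set is compact, satisfies Slater's condition and has exactly one integer point. Consequently, integer second-order cone feasibility is PSPACE-hard. When real variables are also allowed, one integer variable gives PP-hardness, and $4r-3$ integer variables give hardness for level $r$ of the counting hierarchy. In these results the integer variables may take doubly exponentially large values.

**Key words:** *robust set containment, ellipsoidal uncertainty, integer second-order cone programming, PSPACE, counting hierarchy.*

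**Mathematics Subject Classification:** *90C11, 90C17, 90C25, 90C60, 68Q17.*

## 1 Introduction

A characterization of set containment is useful when it can be checked. Jeyakumar, Lee and Lee [10] showed that a nonempty set $\{x: g_i(x)\le 0,\ i=1,\dots,m\}$ lies in $\{x:f(x)>0\}$ exactly when $f+\sum_i\lambda_ig_i-\delta$ is a sum of squares for some $\lambda\ge0$ and $\delta>0$. Here the data are SOS-convex polynomials, and no qualification is needed. They then sought the same kind of characterization for the robust counterpart [3]

$$\bar K=\{x\in\mathbb R^N: g_i(x,v)\le0\ \ \forall v\in\mathcal V_i,\ i=1,\dots,m\}.$$

The underlying question is whether robust containment is as easy to certify as nominal containment.

For real variables and linear data with ellipsoidal uncertainty, exact conic duality supplies certificates consisting of polynomially many real numbers [8, 16]. We consider integer variables. For $I\subset\{1,\dots,N\}$, put $\bar K_I=\{x\in\bar K:x_j\in\mathbb Z,\ j\in I\}$. The problem is to decide whether

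$$\bar K_I\subset\{x: f(x)>0\},\tag{RC}$$

where the data are rational, $f$ is affine, each $g_i$ is affine in $x$ and in $v$ separately, and each $\mathcal V_i$ is the unit disc. The failure of (RC) is the feasibility of a mixed-integer second-order cone program.

Several neighbouring problems are well understood. Mixed-integer linear feasibility is in NP [17], and is solvable in polynomial time when the number of integer variables is fixed [12]. It stays in NP after one arbitrary quadratic inequality is added [7]. Integer feasibility of any number of convex quadratic inequalities is also in NP, although all solutions may be doubly exponentially large ([19]; see Proposition 4.4). With several nonconvex quadratic constraints the problem is undecidable [9]. We refer to [5] for related questions about exact certificates.

For second-order cone constraints, Khachiyan and Porkolab [11] give an exponential time algorithm. The earlier lower bounds known to us are NP-hardness and those for continuous conic programs. Tarasov and Vyalyi [20] simulated arithmetic circuits by semidefinite programs. Bodirsky, Loho and Skomra [6] defined doubly exponential constants by such programs and used them to encode stochastic games. We prove the following.

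(i) In Section 2, we show that a small robust convex set can carry out any short computation with addition, subtraction, multiplication and *integer division*. Each division costs two integer variables. No convex formulation with finitely many integer variables describes the whole graph $\{(k,k^2):k\in\mathbb Z\}$, by the midpoint lemma of [13]. Our main observation is that the square of a *quotient* can nevertheless be recovered by a second rounding.

(ii) In Section 3, we evaluate a formula with $r$ blocks of counting quantifiers using $2r-2$ divisions and one final remainder. Bertoni, Mauri and Sabadini [4] proved that unit-cost arithmetic with integer division captures PSPACE. We give a direct proof that controls the number of divisions. It reads polynomial coefficients as digits, as in the proof in [1] that finding a bit of the output of an arithmetic circuit is #P-hard.

(iii) In Section 4, we deduce that (RC) and integer second-order cone feasibility are PSPACE-hard, and obtain the lower bounds for few integer variables. In particular, neither problem is in NP or in coNP unless NP = PSPACE.

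We do not prove a matching upper bound. Remark 4.5 describes an obstacle to one.

## 2 Integer Arithmetic in Robust Convex Sets

This section constructs robust convex sets whose only integer point records a computation. Let

$$Q=\{(z,x,y)\in\mathbb R^3: z\ge0,\ y\ge0,\ x^2\le zy\},\qquad \rho(t)=(1,t,t^2).$$

Thus $(z,x,y)\in Q$ means that $\begin{pmatrix}z&x\\x&y\end{pmatrix}\succeq0$. Equivalently, $\|(2x,z-y)\|\le z+y$, that is,

$$2v_1x+v_2(z-y)-z-y\le0\quad\text{whenever } v_1^2+v_2^2\le1.\tag{2.1}$$

**Definition 2.1** (Conic system)**.** A *conic system* is a finite list of linear equations, linear inequalities and conditions that a triple of affine functions belong to $Q$, all with integer coefficients.

By (2.1), the solution set of a conic system is a set $\bar K$ of the kind allowed in (RC). In every system constructed in this section, the coefficients are bounded by an absolute constant.

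Such sets already behave differently from nominal ones over the reals.

**Example 2.2.** The set $\bar K=\{x\in\mathbb R^2:(x_1,1,x_2)\in Q\}$ lies in $\{x_1>0\}$, but $\inf_{\bar K}x_1=0$. Hence there is no certificate with $\delta>0$, and [10, Theorem 3.1] fails as stated. Its proof applies the attainment theorem of [2] to infinitely many constraints. Our hardness results do not depend on this phenomenon, since our hard sets are compact.

The only property of $Q$ that we need, apart from boundedness of its order intervals, is that $\rho(t)$ spans an extreme ray.

**Lemma 2.3.** *If $Y,Y'\in Q$ and $Y+Y'$ is a multiple of $\rho(t)$, then $Y$ and $Y'$ are nonnegative multiples of $\rho(t)$.*

*Proof.* The linear function $t^2z-2tx+y$ is the value at $(t,-1)$ of the quadratic form of the matrix above. It is therefore nonnegative on $Q$, and it vanishes at a point of $Q$ only if $x=tz$ and $y=tx$. It vanishes at $Y+Y'$, hence at both summands. □

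We first represent multiplication by a very large constant.

**Lemma 2.4** (Scaling)**.** *Let $h\ge1$ and $B=2^{2^h}$. There is a conic system with $O(h)$ constraints, in variables $u,w$ and auxiliary variables, which is solvable exactly when $u\ge0$ and $w=Bu$. In every solution, each variable is a fixed integer multiple of $u$.*

*Proof.* Use triples $X^0,\dots,X^h$ and $Y^j,Z^j$ for $0\le j<h$. Impose

$$X^0_2=2X^0_1,\qquad X^0_3=4X^0_1,\qquad u=X^h_1,\qquad w=X^h_2,$$

and, for each $j<h$,

$$Y^j,Z^j\in Q,\qquad Y^j+Z^j=X^j,\qquad Z^j_1=Y^j_3,\qquad X^{j+1}=(Y^j_1,Y^j_3,Z^j_3).$$

Write $z_j=X_1^j$ and $b_j=2^{2^j}$. Then $X^0=z_0\rho(b_0)$. If $X^j=z_j\rho(b_j)$, Lemma 2.3 shows that the constraints with index $j$ are equivalent to $z_{j+1}\ge0$ and

$$Y^j=z_{j+1}\rho(b_j),\quad Z^j=b_j^2z_{j+1}\rho(b_j),\quad X^{j+1}=z_{j+1}\rho(b_{j+1}),\quad z_j=(1+b_j^2)z_{j+1}.$$

By induction, $X^h=u\rho(B)$ with $u\ge0$. Conversely, starting from any $z_h=u\ge0$, these formulas give the unique solution. All its entries are fixed integer multiples of $u$. □

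Next we multiply by a variable whose square is available. Fix $B=2^{2^h}$. For variables $a,\hat a,y$, we write

$$(p,q)=M(a,\hat a;y)$$

for the conic system, in new variables $p,q$ and auxiliary variables,

$$(y,p,q)\in Q,\qquad (B,Ba,B\hat a)-(y,p,q)\in Q.\tag{2.2}$$

The three entries $B$, $Ba$ and $B\hat a$ are supplied by three copies of Lemma 2.4.

**Lemma 2.5** (Multiplication)**.** *If $a\ge0$ and $\hat a=a^2$, then (2.2) is equivalent to*

$$0\le y\le B,\qquad p=ay,\qquad q=a^2y.$$

*Whether or not $\hat a=a^2$, all variables of (2.2), including $y$, remain bounded when $(a,\hat a)$ ranges over a bounded set.*

*Proof.* If $\hat a=a^2$, the two triples in (2.2) have sum $B\rho(a)$. The first assertion then follows from Lemma 2.3. For the second, (2.2) implies $0\le y\le B$, $0\le q\le B\hat a$ and $p^2\le yq$. The auxiliary variables are fixed multiples of $1$, $a$ or $\hat a$. □

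**Definition 2.6** (Program)**.** A *program* of length $s$ is a list of instructions defining nonnegative integers $c_0=1,c_1,\dots,c_s$. Each new value is $a+b$, $a-b$, $ab$ or $\lfloor a/b\rfloor$, where $a,b$ are earlier values. Subtraction is used only when $a\ge b$, and division only when $b\ge1$.

A program is given by its instructions. Its values may have exponentially many digits.

**Theorem 2.7** (Simulation of programs)**.** *Consider a program with $\nu$ divisions and three designated values $a_*,b_*,c_*$, where $b_*\ge1$. In polynomial time one can construct a conic system with compact solution set $\bar K$, a set $I$ of $2\nu+1$ indices and an affine function $f$ with bounded integer coefficients, such that $\bar K_I$ is a single point, all of whose coordinates are integers. Moreover, the following statements are equivalent:*

(i) $\bar K_I\subset\{x:f(x)>0\}$*;*

(ii) $2(a_*\bmod b_*)\ge c_*$*.*

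*Proof.* Let $s$ be the length of the program. Induction gives $c_j\le2^{2^j}$, so all values and their squares are at most $B=2^{2^{s+1}}$.

For each value we introduce two variables $c,\hat c$, starting with $c_0=\hat c_0=1$. We add constraints for one instruction at a time and maintain two properties:

(a) the real solution set is bounded;

(b) exactly one solution is integral in the variables placed in $I$ so far. This solution is integral in all variables, and each pair $(c,\hat c)$ holds the corresponding program value and its square.

Let the next instruction have operands $(a,\hat a)$ and $(b,\hat b)$.

*Addition and subtraction.* Impose

$$(p,q)=M(a,\hat a;b),\qquad c=a\pm b,\qquad \hat c=\hat a\pm2p+\hat b.$$

*Multiplication.* Impose

$$(p,q)=M(a,\hat a;b),\qquad (p',q')=M(a,\hat a;\hat b),\qquad c=p,\qquad \hat c=q'.$$

In these cases (a) and (b) are preserved by Lemmas 2.4 and 2.5.

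*Division.* Place $c$ and $\hat c$ in $I$, and impose

$$(p,q)=M(b,\hat b;c),\qquad (p',q')=M(b,\hat b;\hat c),\qquad (p'',q'')=M(a,\hat a;p),$$

$$0\le a-p\le b-1,\qquad 0\le q'-2p''+\hat a\le\hat b-1.\tag{2.3}$$

Lemma 2.5 bounds all the new variables, so (a) is preserved.

Take a solution that is integral on $I$. By (b), we have $\hat a=a^2$ and $\hat b=b^2$. Hence $p=bc$, $q'=b^2\hat c$ and $p''=abc$. The first condition in (2.3) forces $c=\lfloor a/b\rfloor$. The second becomes

$$0\le b^2(\hat c-c^2)+(a-bc)^2\le b^2-1.$$

Since $0\le(a-bc)^2\le b^2-1$ and $\hat c-c^2$ is an integer, this holds exactly when $\hat c=c^2$. The values $c$, $c^2$ and $bc\le a$ lie in $[0,B]$, so they do extend to a solution. The extension is unique and integral. Thus (b) is preserved.

After the last instruction, place one more variable $k$ in $I$, and impose

$$(p,q)=M(b_*,\hat b_*;k),\qquad 0\le a_*-p\le b_*-1.$$

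As before, the solution set stays bounded. There is a unique solution integral on $I$, it is integral everywhere, and it satisfies $a_*-p=a_*\bmod b_*$. Put $f=2(a_*-p)-c_*+1$. Then (i) and (ii) are equivalent.

The solution set is closed, hence compact. The system has $O(s^2)$ constraints and is written down without evaluating the program. □

**Example 2.8.** For $a=17$ and $b=5$, conditions (2.3) read

$$0\le17-5c\le4,\qquad 0\le25\hat c-170c+289\le24.$$

The first gives $c=3$. The second then gives $8.84\le\hat c\le9.8$, so $\hat c=9$. The quotient now has its square available and can serve as a multiplier in Lemma 2.5.

## 3 Threshold Formulas and Integer Division

In this section, we relate the number of divisions in a program to the number of counting quantifiers that it can evaluate. A *threshold formula with $r$ blocks* is an expression

$$\Phi=\mathsf C^{\theta_1}y^1\ \cdots\ \mathsf C^{\theta_r}y^r\ \ \varphi(y^1,\dots,y^r).$$

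Here $y^i\in\{0,1\}^{l_i}$, the integers $1\le\theta_i\le2^{l_i}$ are written in binary, and $\mathsf C^\theta y$ means "for at least $\theta$ values of $y$". The formula $\varphi$ is a conjunction of $\mu\ge1$ clauses, none containing a pair of complementary literals.

The levels of the counting hierarchy are $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{r+1}\mathrm P=\mathrm{PP}^{\mathrm C_r\mathrm P}$. Hardness always refers to polynomial-time many-one reductions. We use two standard facts.

**Lemma 3.1** ([18, 22, 23])**.** *Deciding the truth of a threshold formula is PSPACE-hard. For each fixed $r\ge1$, the problem with $r$ blocks is $\mathrm C_r\mathrm P$-hard.*

Indeed, blocks of length one with thresholds $1$ and $2$ give quantified Boolean formulas. A language in $\mathrm C_r\mathrm P$ is defined by $r$ majority quantifiers followed by a polynomial-time predicate. Appending the uniquely determined gate values of a circuit for that predicate to the last block turns it into a conjunction of clauses without changing any count.

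**Theorem 3.2** (Evaluation with few divisions)**.** *Given a threshold formula $\Phi$ with $r\ge1$ blocks, one can construct in polynomial time a program with $2r-2$ divisions and values $a_*,b_*,c_*$, with $b_*\ge1$, such that the following statements are equivalent:*

(i) *$\Phi$ is true;*

(ii) $2(a_*\bmod b_*)\ge c_*$*.*

*The polynomial time bound does not depend on $r$.*

*Proof.* Put $n_i=l_1+\dots+l_i$, $n_0=0$ and $n=n_r$. Let $\tau_i:\{0,1\}^{n_i}\to\{0,1\}$ be the truth value of the part of $\Phi$ following the first $i$ quantifiers. Thus $\tau_r=\varphi$, and $\tau_0$ is the truth value of $\Phi$. Let $h$ be the least integer for which

$$\gamma:=2^{-h}\le\min\{1/(4\mu),\,2^{-n-3}\}.$$

*Step 1: polynomial approximation of the truth values.* We use the usual majority amplifier $\psi(s)=3s^2-2s^3$. It is increasing on $[0,1]$, fixes $0$ and $1$, and satisfies $\psi(1-s)=1-\psi(s)$. For $0\le e\le1/4$,

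$$\psi(\tfrac12+e)\ge\tfrac12+\tfrac{11}8e,\qquad \psi(1-e)\ge1-\tfrac34e.$$

Since $(11/8)^3>2$, applying $\psi$ $3h$ times maps $[\frac12+\gamma,1]$ into $[\frac34,1]$. Since $(3/4)^3<1/2$, another $3h$ applications map this interval into $[1-\gamma,1]$. Let $\chi$ be the $6h$-fold iterate of $\psi$. By symmetry, $\chi$ also maps $[0,\frac12-\gamma]$ into $[0,\gamma]$.

Let $\operatorname{sat}(y)$ be the number of clauses satisfied by $y$. Define

$$s_r(y)=\frac{2\operatorname{sat}(y)+1}{4\mu},$$

$$s_{i-1}(y)=\frac12+2^{-l_i-1}\Big(\sum_{y'\in\{0,1\}^{l_i}}\chi(s_i(y,y'))-\theta_i+\frac12\Big).\tag{3.1}$$

These functions take values in $[0,1]$. We claim that

$$s_i\ge\tfrac12+\gamma\ \text{ where }\tau_i=1,\qquad s_i\le\tfrac12-\gamma\ \text{ where }\tau_i=0.\tag{3.2}$$

This is immediate for $i=r$. If it holds for $i$, the sum in (3.1) differs from the integer $\sum_{y'}\tau_i(y,y')$ by at most $2^{l_i}\gamma\le1/8$. The expression in parentheses therefore has absolute value at least $3/8$, and is positive exactly when $\tau_{i-1}(y)=1$. As $\frac38\,2^{-l_i-1}\ge\gamma$, the claim follows.

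*Step 2: clearing denominators.* Put $d=3^{6h}$. Let $\Psi(p,q)$ be the first component of the $6h$-fold iterate of

$$(p,q)\longmapsto(p^3+3p^2q,\ q^3+3q^2p).$$

It is a form of degree $d$ with nonnegative integer coefficients, and it can be evaluated in $O(h)$ operations. Also,

$$\Psi(Ds,D-Ds)=D^d\chi(s),\qquad \Psi(p,q)\le(p+q)^d\quad(p,q\ge0).$$

Define positive integers

$$D_r=4\mu,\qquad D_{i-1}=2^{l_i+2}D_i^d,\qquad \kappa_i=(2^{l_i+1}-2\theta_i+1)D_i^d.$$

By (3.1), the functions $p_i=D_is_i$ are integer valued and satisfy

$$p_{i-1}(y)=\kappa_i+2\sum_{y'}\Psi\big(p_i(y,y'),\,D_i-p_i(y,y')\big).\tag{3.3}$$

*Step 3: one quantifier block is one coefficient.* Consider the multilinear polynomials

$$P_i(X)=\sum_{y\in\{0,1\}^{n_i}}p_i(y)X^y,\qquad E_i(X)=\prod_{j=1}^{n_i}(1+X_j).$$

Both $P_i$ and $D_iE_i-P_i$ have nonnegative integer coefficients. Let $w$ be a vector of $n_{i-1}$ positive integers, and extend it by $w_j=1$ for $n_{i-1}<j\le n_i$. Put

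$$F_i(X)=\Psi(P_i,\,D_iE_i-P_i)\prod_{j=1}^{n_i}(X_j^d+w_j).$$

For $y\in\{0,1\}^{n_i}$, the monomial $X^{dy}$ arises in a product of $d$ multilinear polynomials only by choosing $X^y$ in every factor. Its coefficient in $\Psi(P_i,D_iE_i-P_i)$ is thus $\Psi(p_i(y),D_i-p_i(y))$. Hence the coefficient of $(X_1\cdots X_{n_i})^d$ in $F_i$ is

$$H_i=\sum_{y\in\{0,1\}^{n_i}}\Psi\big(p_i(y),D_i-p_i(y)\big)\,w^y.$$

By (3.3),

$$P_{i-1}(w)=\kappa_iE_{i-1}(w)+2H_i.\tag{3.4}$$

*Step 4: one coefficient is one digit.* The polynomial $F_i$ has nonnegative integer coefficients and degree at most $2d$ in each variable. The sum of its coefficients is less than

$$Z_i=1+(2^{n_i}D_i)^d\prod_{j=1}^{n_i}(1+w_j).$$

Put $L=2d+1$ and

$$W^i=\big(Z_i,Z_i^L,\dots,Z_i^{L^{n_i-1}}\big),\qquad A_i=F_i(W^i),\qquad e_i=d\sum_{j=0}^{n_i-1}L^j.$$

Distinct monomials of $F_i$ become distinct powers of $Z_i$. So $H_i$ is the digit in position $e_i$ of $A_i$ in base $Z_i$:

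$$H_i=\lfloor A_i/Z_i^{e_i}\rfloor-Z_i\lfloor A_i/Z_i^{e_i+1}\rfloor.\tag{3.5}$$

*Step 5: the program.* At level $i$, take $w=W^{i-1}$, where $W^0$ is the empty vector. First compute the numbers $D_i$ and $\kappa_i$, and then $Z_1,W^1,\dots,Z_r,W^r$. All exponents have polynomially many bits, so repeated squaring does this with polynomially many instructions and no division.

Next compute $P_r(W^r)$ from

$$P_r=E_r+2\sum_{\text{clauses }C}(E_r-G_C).$$

Here $G_C$ is the sum of $X^y$ over the assignments falsifying $C$. It is a product of one factor $1$, $X_j$ or $1+X_j$ for each variable.

Given $P_i(W^i)$, the definition of $F_i$ yields $A_i$ with polynomially many instructions and no division. For $i=r,\dots,2$, equations (3.5) and (3.4) then yield $P_{i-1}(W^{i-1})$ with two divisions. We reach $A_1$ after $2r-2$ divisions. All subtractions have nonnegative results.

Finally, $T=(\theta_1-\frac12)D_1^d$ is an integer because $D_1$ is even. By (3.1) and (3.2), $H_1>T$ if $\Phi$ is true, and $H_1<T$ otherwise. Set

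$$a_*=A_1,\qquad b_*=Z_1^{e_1+1},\qquad c_*=(2\theta_1-1)D_1^dZ_1^{e_1}.$$

Since $H_1=\lfloor(a_*\bmod b_*)/Z_1^{e_1}\rfloor$, statement (ii) is equivalent to $H_1\ge T$, and hence to (i). □

## 4 Complexity of Robust Set Containment

We now combine the two constructions.

**Theorem 4.1** (Integer containment under ellipsoidal uncertainty)**.** *Problem (RC) is PSPACE-hard when all variables are integer. This remains true if the coefficients are integers bounded by an absolute constant, $\bar K$ is compact and has exactly one integer point, and there is a real point $x^0$ with $g_i(x^0,v)<0$ for all $i$ and all $v\in\mathcal V_i$.*

*Deciding whether a conic system has an integer solution is also PSPACE-hard, even if its coefficients are bounded by an absolute constant and its real solution set is compact.*

*Proof.* Apply Theorem 3.2 and then Theorem 2.7 to a threshold formula $\Phi$. The resulting compact set $\bar K$ has exactly one integer point $x^*$, and $f(x^*)>0$ if and only if $\Phi$ is true. By Lemma 3.1, (RC) is PSPACE-hard. Adding the constraint $f\ge1$ proves the assertion about conic systems.

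To obtain Slater's condition, add an integer variable $\sigma$ and replace the constraints by

$$g_i(x,v)\le\sigma\quad\forall v\in\mathcal V_i,\qquad 0\le2\sigma\le1.$$

The only integer solution is $(x^*,0)$, and $(x^*,1/4)$ satisfies all constraints strictly. The finite convex function $\max_i\max_{v\in\mathcal V_i}g_i(\cdot,v)$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded. Hence the new set is compact. □

**Theorem 4.2** (Containment with few integer variables)**.** *Fix $r\ge1$. With $4r-3$ integer variables and arbitrarily many real variables, both (RC) and the feasibility of conic systems are $\mathrm C_r\mathrm P$-hard. This holds for compact sets with integer coefficients bounded by an absolute constant. In particular, both problems are PP-hard with one integer variable.*

*Proof.* For a formula with $r$ blocks, Theorem 3.2 uses $\nu=2r-2$ divisions. Theorem 2.7 then gives $|I|=4r-3$. Apply Lemma 3.1, adding $f\ge1$ for the feasibility problem. □

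By Toda's theorem [21], an oracle for the case of one integer variable decides every problem in the polynomial hierarchy in polynomial time. Thus Lenstra's theorem [12] does not extend to robust mixed-integer linear programs with ellipsoidal uncertainty unless P = PP.

We next turn to characterizations checked by semidefinite programming. Let ETR be the problem of deciding whether a system of polynomial equations and inequalities with rational coefficients has a real solution. It includes semidefinite feasibility, sums of squares conditions of polynomial size, and polynomial systems with binary variables. It was recently proved that ETR lies in a fixed level of the counting hierarchy [14, 15].

**Corollary 4.3** (Limits of numerically checkable characterizations)**.** *There is an absolute constant $q$ for which the following hold.*

(i) *ETR reduces in polynomial time to the feasibility of conic systems with $q$ integer variables and arbitrarily many real variables.*

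(ii) *Unless the counting hierarchy collapses, neither (RC) with $|I|=q$ nor its complement has certificates of polynomial length that can be verified in polynomial time with an oracle for ETR.*

*Proof.* Let $\mathrm{ETR}\in\mathrm C_k\mathrm P$, and put $q=4(k+2)-3$. By Theorem 4.2, both problems with $q$ integer variables are hard for $\mathrm C_{k+2}\mathrm P$. This gives (i). That class is closed under complement, so certificates as in (ii) would give

$$\mathrm C_{k+2}\mathrm P\subset\mathrm{NP}^{\mathrm C_k\mathrm P}\subset\mathrm C_{k+1}\mathrm P.\qquad\square$$

In particular, under the same assumption, no polynomial-time reformulation replaces these $q$ integer variables by binary and real variables, even if nonconvex polynomial constraints are allowed.

For comparison, we record what happens under polytopic uncertainty. The underlying bounds for convex Diophantine inequalities go back to Tarasov and Khachiyan [19]. We include the short argument for quadratics and claim no novelty for it.

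**Proposition 4.4** (Integer containment under polytopic uncertainty)**.** *Let the data be rational, let each $\mathcal V_i$ be a polytope given by its vertices, and let $g_i$ be affine in $v$. Suppose that $f$ and all $g_i(\cdot,v)$, $v\in\mathcal V_i$, are convex of degree at most two. Then deciding whether $\bar K\cap\mathbb Z^N\subset\{x:f(x)>0\}$ is coNP-complete.*

*Proof.* Hardness follows from integer linear programming. Imposing the constraints at the vertices and adding $f\le0$ turns non-containment into the integer solvability of finitely many inequalities

$$q_j(x)=x^TA_jx+a_j^Tx+\alpha_j\le0,\qquad A_j\succeq0,$$

whose data we may take to be integral. Let $U=\bigcap_j\ker A_j$.

Suppose that some $u\in U$ satisfies $a_j^Tu\le0$ for all $j$, strictly for some $j_0$. We can find such an integral $u$ by linear programming. Adding a large multiple of $u$ shows that deleting constraint $j_0$ does not affect solvability. Delete it, recompute $U$ and repeat. If no constraint remains, the system is solvable.

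Otherwise, Stiemke's theorem gives positive integers $\lambda_j$ of polynomial bit length with $\sum_j\lambda_ja_j\in U^\perp$. The matrix $\sum_j\lambda_jA_j$ is positive definite on $U^\perp$. For an integer solution $x$, the inequality $\sum_j\lambda_jq_j(x)\le0$ therefore bounds the projection of $x$ onto $U^\perp$ by a number of polynomial bit length.

This gives bounds of the same kind for all $A_jx$ and for $\sum_j\lambda_ja_j^Tx$. The constraints bound each $a_j^Tx$ from above, and hence also from below. The linear system $A_jx'=A_jx$, $a_j^Tx'=a_j^Tx$ thus has an integer solution $x'$ of polynomial bit length [17]. Since $q_j(x')=q_j(x)$, this solution certifies non-containment. □

Thus integer systems built from linear constraints and inequalities $x^2\le y$ are in NP. Replacing these inequalities by their homogenizations $x^2\le zy$, with $z,y\ge0$, makes the problem PSPACE-hard.

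**Remark 4.5.** The algorithm of [11] decides whether a convex set given by an existential formula over the reals contains an integer point, in time exponential in a polynomial of the input length. Applying it to the projection of $\bar K\cap\{f\le0\}$ onto the coordinates in $I$ places (RC) in EXP.

We do not know whether (RC) is in PSPACE. Two positive values $a,b$ of a program are coprime exactly when $ax-by=1$ for some integers $0\le x,y\le B$, and Lemma 2.5 expresses this condition by a conic system. A PSPACE algorithm would therefore test coprimality of these exponentially long integers in polynomial space. We know of no such test.
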